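# A Short Proof of Convergence of the Interaction Balance Algorithm Based on an Approximate Model

Claude

*Autonomous unpublished manuscript*

A short self-contained proof is given of Ruszczyński's convergence theorem for the interaction balance algorithm with feedback. The setting is the original one: Hilbert spaces, a smooth model, locally strongly convex lower level problems, active constraints independent of one another and of the model equations, and Kantorovich-type bounds on the nonlinearity and the error of the model. The proof never differentiates the lower level solution. In consequence, the assumption that the active constraints switch only countably often is not needed.

## 1. Introduction

A system of interconnected subsystems can be controlled by setting prices on the interactions and letting each subsystem solve its own optimization problem. If the subsystems have only approximate models, the prices must be corrected by measurements. This is the idea of the Interaction Balance Method with Feedback [9], [2]. Its coordination condition is an operator equation which is not known exactly and need not be differentiable. Ruszczyński [11, Theorem 2] proved that an iteration with a constant operator solves this equation at a linear rate, provided that the lower level problems are regular and the model is accurate enough.

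The weight of his proof lies in a Lipschitz estimate for the iteration applied to the model. A segment of prices is cut into countably many intervals on which the set of active constraints is constant, which requires a special assumption (A8). On each interval the lower level solution is differentiated by the implicit function theorem. The derivative, whose properties come from [9], is then integrated across the switching points. Finally, the resulting operator integral is estimated by a result of [10].

The present proof rests on a simple observation. If a price $p'$ is close to $p$, then *both* lower level solutions satisfy the optimality equations written for the constraints active at $p'$. Subtracting these equations gives a formula for the increment of the solution which holds at every price, whether it is a switching point or not (sec. 4). A Rayleigh quotient and the scalar mean value inequality then give the Lipschitz estimate (sec. 5). There is no partition and no operator integral, and no result of [9], [10] or [11] is used. Sections 2 and 3 recall the problem, and sec. 6 shows that dropping A8 really enlarges the scope of the theorem.

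## 2. Description of the system and of the method

Let $C$ and $U\neq\{0\}$ be the real Hilbert spaces of controls and interactions, and let $x=(c,u)\in X=C\times U$. The real system is described by $u=Mf_*(c,u)$ and its model by $u=Mf(c,u)$, where $M$ is a bounded linear operator. The performance index is $Q$ and the feasible set is $CU$. The division into subsystems plays no part in the proof, so we do not display it. Assumptions are numbered as in [11].

**A1)** For each $c$ in the projection of $CU$ on $C$, the model and the real equations have unique solutions $u_m(c)$ and $u_*(c)$.

**A2)** $f$ and $Q$ are twice continuously Fréchet differentiable.

**A3)** For each $c$ as in A1, the operator $I-Mf_u(c,u_m(c))$ is boundedly invertible.

**A4)** $CU$ is defined by finitely many inequalities $h_j(x)\le 0$, with $h_j$ convex and twice continuously Fréchet differentiable.

Put
$$G(x)=u-Mf(c,u),\qquad D(x)=u-u_m(c),\qquad D_*(x)=u-u_*(c).$$
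Given prices $p\in U$, the lower level finds a solution $\bar x(p)$ of
$$\min_{x\in CU}\ \Lambda(x,p),\qquad \Lambda(x,p)=Q(x)+\langle p,G(x)\rangle. \tag{1}$$
The coordinator has to solve
$$D_*(\bar x(p))=0. \tag{2}$$

## 3. The coordination algorithm

The algorithm starts from prices $p^o$ which coordinate the model, so that $D(x^o)=0$ for $x^o=\bar x(p^o)$. Let $D_0=D_x(x^o)$ and $G_0=G_x(x^o)$. Choose $\varepsilon>0$ and a bounded self-adjoint operator $A$ in $X$ such that, for some $m_A,M_A>0$,
$$m_A\|y\|^2\le\langle y,Ay\rangle\le M_A\|y\|^2\qquad\text{for } y\in\mathscr R(G_0^*). \tag{3}$$
Here $\mathscr R$ denotes the range, and adjoints always refer to the original scalar products. The iteration is
$$p^{k+1}=V_*(p^k),\qquad V_*(p)=p+\varepsilon E_0D_*(\bar x(p)),\qquad E_0=(D_0AG_0^*)^{-1}. \tag{4}$$

Let us check that these objects exist. By A1–A3 and the implicit function theorem, $u_m$ is locally the restriction of a continuously differentiable map, and so is $D$. Differentiating $G(c,u_m(c))=0$ gives $G_0=FD_0$, where $F=G_u(x^o)$ is invertible. The self-adjoint operator $\Gamma=G_0AG_0^*$ satisfies $\langle\Gamma v,v\rangle\ge m_A\|F^*v\|^2$, so it is invertible too. Therefore
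$$E_0=\Gamma^{-1}F,\qquad E_0D_0=\Gamma^{-1}G_0. \tag{5}$$
As in [11], we use in $U$ the equivalent scalar product $\langle u,v\rangle_0=\langle\Gamma u,v\rangle$. The corresponding norms of vectors and operators are denoted by $\|\cdot\|_0$.

## 4. Assumptions and properties of the lower level solution

Let $\Omega$ and $\omega$ be neighbourhoods of $p^o$ and $x^o$. The set $\Omega$ is convex. This is tacit in [11], where $\bar x$ is followed along the segment joining any two of its points.

**A5′)** For $p\in\Omega$ the point $\bar x(p)$ is a solution of (1), possibly a local one. It lies in $\omega$ and depends continuously on $p$.

**A6)** There is $\vartheta>0$ such that $\Lambda_{xx}\ge\vartheta I$ on $\omega\times\Omega$.

Condition A5′ is the convention by which the neighbourhoods are chosen in [11]. Assumption A5 of that paper serves only to justify this choice, and we shall not need it.

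*Remark.* No difficulty is concealed in A5′. Suppose that $\omega$ is convex and that $x_1,x_2\in\omega$ solve (1) for $p_1,p_2\in\Omega$. Adding the inequalities $\langle\Lambda_x(x_1,p_1),x_2-x_1\rangle\ge0$ and $\langle\Lambda_x(x_2,p_2),x_1-x_2\rangle\ge0$ and using A6, we get
$$\vartheta\|x_1-x_2\|\le\|G_x(x_2)\|\,\|p_1-p_2\|. \tag{6}$$
So continuity is automatic. Moreover, A5′ can always be secured by shrinking $\Omega$. Take a closed ball in $\omega$ centred at $x^o$, and minimize the strongly convex function $\Lambda(\cdot,p)$ over its intersection with $CU$. These minimizers also obey (6), so for $p$ near $p^o$ they are interior to the ball and solve (1) locally.

Let $J(p)$ be the set of indices of the constraints active at $\bar x(p)$, and let $H(p)$ be the derivative of $(h_j)_{j\in J(p)}$ at that point. If $J(p)$ is empty, terms containing $H(p)$ are omitted and $\mathscr R(H(p)^*)=\{0\}$.

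**A7)** $H(p)$ is surjective for every $p\in\Omega$.

**A9)** There is $\delta>0$ such that $\operatorname{dist}\big(y,\mathscr R(H(p)^*)\big)\ge\delta\|y\|$ for all $p\in\Omega$ and $y\in\mathscr R(G_0^*)$.

At a local minimum with independent active gradients, the Kuhn–Tucker theorem [8] provides multipliers $\mu_j(p)\ge0$, $j\in J(p)$, such that
$$\Lambda_x(\bar x(p),p)+H(p)^*\mu(p)=0. \tag{7}$$
They are unique by A7. Put
$$W(p)=\Lambda_{xx}(\bar x(p),p)+\sum_{j\in J(p)}\mu_j(p)\,(h_j)_{xx}(\bar x(p)).$$
Let $w>0$ be such that $W(p)\ge wI$ on $\Omega$. By A4 and A6 one may take $w=\vartheta$. Suppressing the argument $p$, define
$$K=W^{-1}H^*(HW^{-1}H^*)^{-1},\qquad B=W^{-1}-KHW^{-1}.$$
This is the operator $B(p)$ which appears in the hypotheses of [11]. Directly from the definition,
$$B=B^*\le W^{-1},\qquad BH^*=0,\qquad BW=I-KH. \tag{8}$$

**LEMMA 1.** *Assume A2, A4, A5′, A6 and A7, and fix any $p\in\Omega$. Then, as $p'\to p$ in $\Omega$,*
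$$\bar x(p')-\bar x(p)=-B(p')\,G_x^*(\bar x(p'))\,(p'-p)+o(\|p'-p\|). \tag{9}$$

The operators in (9) are taken at the moving point $p'$. This is why the formula can hold where $\bar x$ has no derivative.

**Proof.** Write $x=\bar x(p)$, $x'=\bar x(p')$ and $\Delta x=x'-x$, and let primes mark values at $p'$. There are finitely many possible active sets, so it suffices to let $p'\to p$ through prices with one and the same active set $J$.

By continuity, the constraints in $J$ are active at $x$ as well. Hence, by A7, $H'$ tends to a surjective operator. From (7),
$$\mu'=-(H'H'^*)^{-1}H'\Lambda_x(x',p'),$$
so $\mu'$ has a limit $\nu$. It follows that $W'$, $K'$ and $B'$ converge in norm. Consider the map
$$\Phi(z)=\Lambda_x(z,p)+\sum_{j\in J}\nu_j\nabla h_j(z).$$
Its derivative at $x$ is $\lim W'$. Equation (7) at $p'$, and its limit as $p'\to p$, give
$$\Phi(x')=-G_x^*(x')(p'-p)+H'^*(\nu-\mu'),\qquad \Phi(x)=0.$$
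Also $h_j(x')=h_j(x)=0$ for $j\in J$. Subtracting, and using the differentiability of $\Phi$ and $h_j$ at $x$, we obtain
$$W'\Delta x=-G_x^*(x')(p'-p)+H'^*(\nu-\mu')+o(\|\Delta x\|),\qquad H'\Delta x=o(\|\Delta x\|).$$
Apply $B'$ to the first equation. By (8) and the second equation,
$$\Delta x=-B'G_x^*(x')(p'-p)+o(\|\Delta x\|).$$
This implies $\|\Delta x\|=O(\|p'-p\|)$, and (9) follows. ∎

## 5. Convergence analysis

Write $\rho(p)=\|p-p^o\|_0$. We assume that there are constants $M_w,L>0$ such that, for all $p\in\Omega$,

**B1)** $W(p)\le M_wI$,

**B2)** $\big\|D_x(\bar x(p))B(p)G_x^*(\bar x(p))-D_0B(p)G_0^*\big\|_0\le L\rho(p)$.

Conditions (3), B1 and B2 are the hypotheses (i)–(iii) of Theorem 1 in [11], the last being required here only for the pair $p^o,p$. We call A1–A4, A5′, A6, A7, A9, (3), B1 and B2 the *standing assumptions*. Put
$$b_0=\|E_0\|_0,\qquad \kappa=\varepsilon b_0L,\qquad \sigma_1=\frac{\delta^2}{M_AM_w},\qquad \sigma_2=\frac1{w\,m_A}.$$
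Since $\delta\le1$, we have $\sigma_1\le\sigma_2$. Fix any number
$$\alpha\ge\max\big(|1-\varepsilon\sigma_1|,\ |1-\varepsilon\sigma_2|\big). \tag{10}$$
Squaring shows that the constant of [11],
$$\alpha(\varepsilon)=(1-2\varepsilon\sigma_1+\varepsilon^2\sigma_2^2)^{1/2},$$
satisfies (10). (In [11] the symbol $w$ is left undefined, and we read it as the lower bound of $W$. That paper also mentions an assumption A10, but states none.)

**LEMMA 2.** *Under the standing assumptions, $\|I-\varepsilon E_0D_0B(p)G_0^*\|_0\le\alpha$ for every $p\in\Omega$.*

**Proof.** Let $T=E_0D_0BG_0^*$. By (5), $\langle Tu,v\rangle_0=\langle BG_0^*u,G_0^*v\rangle$, so $T$ is self-adjoint for $\langle\cdot,\cdot\rangle_0$. Put $y=G_0^*v$ and $z=WBy$. By (8), the vector $y-z=H^*K^*y$ is orthogonal to $By$, and by A9 we have $\|z\|\ge\delta\|y\|$. Hence
$$\frac{\delta^2\|y\|^2}{M_w}\le\langle W^{-1}z,z\rangle=\langle By,y\rangle\le\frac{\|y\|^2}{w}.$$
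Since $\|v\|_0^2=\langle y,Ay\rangle$, condition (3) gives $\sigma_1\|v\|_0^2\le\langle Tv,v\rangle_0\le\sigma_2\|v\|_0^2$. Thus the spectrum of $T$ lies in $[\sigma_1,\sigma_2]$, and (10) completes the proof. ∎

Let $V(p)=p+\varepsilon E_0D(\bar x(p))$ be the iteration applied to the model.

**THEOREM 1.** *Under the standing assumptions, for all $p_1,p_2\in\Omega$,*
$$\|V(p_2)-V(p_1)\|_0\le\Big(\alpha+\kappa\,\frac{\rho(p_1)+\rho(p_2)}2\Big)\|p_2-p_1\|_0. \tag{11}$$

Since $V(p^o)=p^o$, this contains both inequalities of Theorem 1 in [11].

**Proof.** By Lemma 1 and the continuous differentiability of $D$, at every $p\in\Omega$ we have
$$V(p')-V(p)=\big[I-\varepsilon E_0D_x(\bar x(p'))B(p')G_x^*(\bar x(p'))\big](p'-p)+o(\|p'-p\|).$$
By Lemma 2 and B2, the operator in brackets has norm at most $\alpha+\kappa\rho(p')$. Consider the continuous real function
$$\psi(t)=\|V(p_1+t(p_2-p_1))-V(p_1)\|_0.$$
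Since $\rho$ is continuous and convex, the upper right derivative of $\psi$ at every $t\in[0,1)$ is at most
$$g(t)=\big(\alpha+\kappa(1-t)\rho(p_1)+\kappa t\rho(p_2)\big)\|p_2-p_1\|_0.$$
The mean value inequality gives $\psi(1)\le\int_0^1g$, which is (11). (Otherwise $\psi(t)-\int_0^tg-\eta t$ would be positive at $t=1$ for some $\eta>0$, and at its last zero its upper right derivative could not be negative.) ∎

We now bring in the error of the model, $\tilde D=D_*-D$. Let $\bar S(r)=\{p:\rho(p)\le r\}$. For $\alpha=\alpha(\varepsilon)$ the next statement is the main theorem of [11], without A8 and with an additional factor $q<1$ in the second estimate of 2°.

**THEOREM 2.** *Under the standing assumptions, suppose that for all $p,p_1,p_2\in\Omega$*

(i) $\|\tilde D(\bar x(p_1))-\tilde D(\bar x(p_2))\|_0\le\tilde L\|p_1-p_2\|_0$,

(ii) $\|\tilde D(\bar x(p))\|_0\le a$.

*With the notation*
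$$h=ab_0^2L,\qquad \xi=\frac{1-\alpha}{\varepsilon},\qquad r_1=\frac{\xi-\sqrt{\xi^2-2h}}{b_0L},\qquad r_2=\frac{\xi+\sqrt{\xi^2-2h}}{b_0L},$$
*suppose also that*

(iii) $\sqrt{b_0^2\tilde L^2+2h}<\xi$,

(iv) $\bar S(r_1)\subset\Omega$.

*Then $q=\alpha+\varepsilon b_0Lr_1+\varepsilon b_0\tilde L$ is less than $1$, and:*

1° *There is a solution $\tilde p\in\bar S(r_1)$ of* (2).

2° *The iterates* (4) *started at $p^o$ tend to $\tilde p$, with*
$$\|p^{k+1}-\tilde p\|_0\le q\|p^k-\tilde p\|_0,\qquad \|p^{k+1}-\tilde p\|_0\le\frac{\varepsilon q}{1-q}\|E_0D_*(\bar x(p^k))\|_0.$$

3° *No other $p\in\Omega$ with $\rho(p)<r_2$ solves* (2). *The iterates $\bar p^{k+1}=V_*(\bar p^k)$ tend to $\tilde p$ whenever $r_3=\rho(\bar p^0)<r_2$ and $\bar S(r_3)\subset\Omega$.*

**Proof.** By (iii), $q=1-\varepsilon\big(\sqrt{\xi^2-2h}-b_0\tilde L\big)<1$. Since $E_0$ is invertible, the solutions of (2) are the fixed points of $V_*=V+\varepsilon E_0\tilde D(\bar x(\cdot))$. Introduce the function
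$$\varphi(r)=\varepsilon b_0a+\alpha r+\tfrac12\kappa r^2=r+\tfrac12\kappa(r-r_1)(r-r_2).$$
It increases for $r\ge0$, fixes $r_1$, and satisfies $\varphi(r)<r$ on $(r_1,r_2)$. From (11), (i), (ii) and $V(p^o)=p^o$ we get, for $p,p_1,p_2\in\Omega\cap\bar S(r)$,
$$\rho(V_*(p))\le\varphi(r), \tag{12}$$
$$\|V_*(p_1)-V_*(p_2)\|_0\le\big(q+\kappa(r-r_1)\big)\|p_1-p_2\|_0. \tag{13}$$

With $r=r_1$, these say that $V_*$ is a $q$-contraction of $\bar S(r_1)$ into itself. Banach's theorem, with its estimate $\|p^{k+1}-\tilde p\|_0\le\frac q{1-q}\|p^{k+1}-p^k\|_0$, gives 1° and 2°. It also gives uniqueness in $\bar S(r_1)$ and convergence from every point of that ball.

By (12), no fixed point in $\Omega$ has $r_1<\rho(p)<r_2$. It remains to prove convergence when $r_1<r_3<r_2$. The numbers $t_0=r_3$, $t_{k+1}=\varphi(t_k)$ decrease to the only fixed point of $\varphi$ in $[r_1,r_3]$, which is $r_1$. By (12) and induction, $\bar p^k\in\bar S(t_k)\subset\Omega$. By (13),
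$$\|\bar p^{k+1}-\tilde p\|_0\le\big(q+\kappa(t_k-r_1)\big)\|\bar p^k-\tilde p\|_0.$$
The factors tend to $q<1$, so $\bar p^k\to\tilde p$. ∎

The freedom in (10) is useful. For $\varepsilon\le2/(\sigma_1+\sigma_2)$ one may take $\alpha=1-\varepsilon\sigma_1$. Then $\xi=\sigma_1$, and conditions (iii) and (iv) do not depend on the step. If $\sigma_1<\sigma_2$, the constant $\alpha(\varepsilon)$ yields this value of $\xi$ only in the limit $\varepsilon\to0$.

Several ingredients of the proof are not new. The norm $\|\cdot\|_0$, the comparison with $D_0B(p)G_0^*$ and the passage from Theorem 1 to Theorem 2 are Ruszczyński's [11]. The sequence $t_k$ is the usual Kantorovich majorant [6]; see [7] for nondifferentiable operators. Lemma 2 is the standard spectral estimate for a preconditioned Richardson iteration.

A formula of the type (9), with the operator taken at the moving point, is known as slant or Newton differentiability [1]. The corresponding semismoothness of solution maps in finite dimensions is studied, for instance, in [3]. Lipschitz estimates across changes of the active set go back to Hager [4]. The work closest to Lemma 1 is that of Jittorntrum [5] and of Subotić, Hauswirth and Dörfler [12, Theorem 6]. There the solution of a finite-dimensional program is identified with the solution of one of finitely many equality constrained programs, and the implicit function theorem is applied to each of these. Lemma 1 uses the same finiteness, but needs no auxiliary programs.

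We know of no earlier proof of Theorem 2 along these lines. The papers [9] and [10] are described here as they are reported in [11], and we have not compared our argument with the treatment of the method in the monograph [2].

## 6. An example

Assumption A8 of [11] requires every segment in $\Omega$ to split into countably many intervals within which $J(p)$ is constant. It does not follow from the other hypotheses, even for infinitely differentiable data.

Let $\gamma\ge0$ be a smooth function on the real line whose zero set is the Cantor set $Z\subset[0,1]$. Take $C=U=\mathbb R$, $M=1$, $f=0$, a constant $f_*=\theta$, $A=I$, and
$$Q(c,u)=\tfrac12u^2+\tfrac12(c+\gamma(u))^2,\qquad CU=\{(c,u):c\le0\}.$$
Then $G(x)=D(x)=u$, the global solution of (1) is $\bar x(p)=(-\gamma(-p),-p)$, and $p^o=0$.

The multiplier vanishes and $Q_{xx}(x^o)=I$, so A6 and B1 hold on small neighbourhoods. Conditions A1–A4, A5′ and A7 are evident, and A9 holds with $\delta=1$. Since $D_x$ and $G_x$ are constant, B2 holds with $L=1$. Finally, $\tilde L=0$ and $a=|\theta|$. Theorem 2 therefore applies when $\varepsilon$ and $|\theta|$ are small.

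The constraint, however, is active exactly when $-p\in Z$. Every segment $[-\eta,0]$ with $\eta>0$ contains uncountably many such prices and no interval of them. Thus A8 fails in every neighbourhood of $p^o$.

## 7. Conclusions

The convergence theorem of [11] holds in Hilbert spaces, with its original constants and all three of its assertions, without any restriction on how often the active constraints switch. The nondifferentiability of the lower level solution is handled by a single subtraction of optimality equations. What remains is a bound for one self-adjoint operator and the contraction principle.
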